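\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Order of the Critical Contrast for Weak Uniqueness of a Diffusion with $N$ Distinct Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study a diffusion in $\bR^d$ that is switched among $N$ nondegenerate drift--diffusion pairs by an arbitrary Borel function of its position. For $N=2$ we prove uniqueness in law in every dimension, however different the two pairs are. For $N,d\ge3$ we determine, up to absolute constants $c$ and $C$, how different they may be. Uniqueness always holds if the diffusion matrices agree within a factor $1+c/\sqrt{\min(d,\log N)}$, and it can fail if they agree within a factor $1+C/\sqrt{\min(d,\log N)}$. In particular, as the dimension grows, Nadirashvili's nonuniqueness occurs arbitrarily close to Brownian motion, and the Cordes condition has the optimal order for weak uniqueness. Far above the threshold, we construct a switching rule under which one solution reaches a target with probability close to one and another with probability close to zero.

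\section{Introduction}

McNamara \cite{McNamara} asked how a forager should switch its energy reserve between two drift--diffusion pairs in order to have the best chance of ending above a given level. Chen, Wu and Zhou \cite{CWZ} computed the transition density of the optimal state equation, and from it the survival probability. Their computation starts from the fact that this equation has only one solution, which is classical on the line.

With several nutrients and several types of prey, the state equation becomes
\begin{equation}\label{sde}
\dd X_t=\mu_{\alpha(X_t)}\dd t+\sigma_{\alpha(X_t)}\dd B_t,\qquad X_0=x\in\bR^d.
\end{equation}
Here the \emph{menu} $(\mu_i,\sigma_i)_{i\le N}$ consists of vectors $\mu_i$ and invertible matrices $\sigma_i$, and the \emph{rule} $\alpha:\bR^d\to\{1,\dots,N\}$ is a Borel function. Weak solutions always exist. But a transition density or a survival probability can be attached to $\alpha$ only if \eqref{sde} determines the law of $X$. We ask how many dynamics, and how different, a menu may contain if this is to be true for every rule.

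Put $a_i:=\sigma_i\sigma_i^{\top}/2$. We say that $a_1,\dots,a_N$ have \emph{contrast at most $K$} if $a_*\le a_i\le Ka_*$ for all $i$ and some positive definite $a_*$. The \emph{critical contrast} $K_c(N,d)$ is the supremum of those $K$ for which \eqref{sde} is unique in law for every menu of at most $N$ dynamics with contrast at most $K$, every rule and every $x$.

It is known that $K_c(N,d)=\infty$ for $d\le2$; see Krylov \cite{Krylov69} and Stroock and Varadhan \cite{SV}. In higher dimensions, most earlier results restrict the geometry of the discontinuities. Bass and Pardoux \cite{BP} treated coefficients that are constant on finitely many polyhedra. Krylov \cite{Krylov04} and Kim \cite{Kim} treated other structured discontinuities. For arbitrary measurable coefficients there is the $L^2$ theory of Cordes \cite{Cordes}, which was applied to diffusions by Dokuchaev \cite{Dok}. It tolerates a contrast of about $1+2/\sqrt d$. Dong and Li \cite{DL} recently studied how the $L^p$ theory on the line depends on the contrast.

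In the other direction, Nadirashvili \cite{Nad} showed that uniqueness can fail for uniformly elliptic measurable coefficients when $d\ge3$; see also Safonov \cite{Saf}. To our knowledge, the literature does not decide whether two dynamics can produce such an example. Nor does it decide whether some fixed contrast larger than one guarantees uniqueness in all dimensions.

In this paper we answer both questions in the negative and find the order of the critical contrast. We prove that $K_c(2,d)=\infty$ for every $d$, and that there are absolute constants $c,C>0$ such that
\begin{equation}\label{main}
\frac{c}{\sqrt{\min(d,\log N)}}\le K_c(N,d)-1\le\frac{C}{\sqrt{\min(d,\log N)}},\qquad N\ge3,\ d\ge3.
\end{equation}
We do not determine the best constants. Our uniqueness results also allow rules that depend on time, and uniformly elliptic dynamics that depend continuously on time and position. In that form, the case $N=1$ is the theorem of Stroock and Varadhan.

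For uniqueness we follow the perturbation method of \cite{SV}, but work in $L^2$ in every dimension. The factor $\sqrt d$ in the lower bound is that of Cordes. The factor $\sqrt{\log N}$ comes from a dimension-free maximal inequality for $N$ second order Riesz transforms. Growth of this order, with constants depending on the dimension, was found by Grafakos, Honz\'{\i}k and Seeger \cite{GHS} for general multipliers. We use the martingale representation of Ba\~nuelos and M\'endez-Hern\'andez \cite{BM} and the smoothness of $\ell^q$, as in Pinelis \cite{Pinelis}.

For nonuniqueness we construct two potential measures for the same rule. The framework is the convex integration of Gromov \cite{Gromov} and M\"uller and \v{S}ver\'ak \cite{MS}, which Astala, Faraco and Sz\'ekelyhidi \cite{AFS} applied to linear elliptic equations. The order $d^{-1/2}$ is reached through the following observation. On the cube $\{-1,1\}^d$, the product $\prod_j(1+s\omega_j)$ changes by a factor $1+O(s)$ when one coordinate is flipped. Yet, for $s\le d^{-1/2}$, its covariance with the majority function is of order $s\sqrt d$. Majority rules were used by Bramson and Kalikow \cite{BK} to produce nonuniqueness for chains with infinite memory. Our building blocks, whose $k$th entry does not depend on the $k$th variable, resemble the Mikado flows of \cite{DS}.

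Section 2 collects the known results that we use. Section 3 proves uniqueness. Section 4 shows that an algebraic property of the menu implies nonuniqueness, and Section 5 verifies this property in two examples. In Section 6 we deduce \eqref{main} and return to the survival probability.

\section{Preliminaries}

Write $a:D^2u=\sum_{j,k}a_{jk}\partial_j\partial_ku$. A field $a(t,x)$ of symmetric matrices is \emph{uniformly elliptic} if its eigenvalues lie in a compact subset of $(0,\infty)$. The pair $(a,\mu)$ is \emph{well posed} if the martingale problem for $a:D^2+\mu\cdot\nabla$ has exactly one solution from every initial time and position. For \eqref{sde}, the solutions of the martingale problem are the laws of the weak solutions.

Let $\ee$ be an exponential random variable with rate $1$, independent of everything else. As in \cite{CWZ}, we study a solution through the law of $X_\ee$. The facts in the following lemma can be found in \cite[Chapter 2]{KrylovBook}, \cite[Chapter 6]{SV} and \cite{KS}.

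\begin{lemma}\label{known}
Let $a$ be Borel and uniformly elliptic, and let $\mu$ be Borel and bounded.
\begin{itemize}
\item[(i)] Solutions exist, and $(a,\mu)$ is well posed if and only if $(a,0)$ is.
\item[(ii)] If any two solutions with the same initial time and position have the same law at each fixed time, then $(a,\mu)$ is well posed.
\item[(iii)] If every point $(t,x)$ has a neighbourhood on which $(a,\mu)$ agrees with a bounded well posed pair, then $(a,\mu)$ is well posed.
\item[(iv)] If $\mu=0$, every solution satisfies $\bE|f(X_\ee)|\le C\|f\|_{L^d(\bR^d)}$, where $C$ depends only on $d$ and the ellipticity bounds.
\item[(v)] A bounded smooth function $u$ on $\bR^{1+d}$ has a H\"older modulus of continuity depending only on $d$, the ellipticity bounds, and bounds for $\|u\|_\infty$ and $\|\partial_tu+a:D^2u\|_\infty$.
\end{itemize}
\end{lemma}

For an integrable function $w$ on $\bR^d$, possibly vector valued, set
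$$\|w\|_*:=\sup\Big\{\int w\cdot\varphi\,\dd x:\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\}.$$
On probability densities this norm metrizes weak convergence. For a smooth compactly supported mollifier $\rho$ we have $\|w*\rho\|_1\le C_\rho\|w\|_*$.

\section{Uniqueness of the diffusion process}

We first show that an $L^2$ inequality for the menu gives uniqueness from every starting point.

\begin{theorem}\label{criterion}
Let $\cA$ be a compact convex set of positive definite matrices, let $a_0$ be positive definite, and put $\cM u:=\sup_{a\in\cA}|(a-a_0):D^2u|$. Suppose that, for some $\kappa<1$,
\begin{equation}\label{L2}
\|\cM u\|_2\le\kappa\|a_0:D^2u\|_2,\qquad u\in C_c^\infty(\bR^d).
\end{equation}
Then $(a,\mu)$ is well posed for every Borel $a:[0,\infty)\times\bR^d\to\cA$ and every bounded Borel $\mu$.
\end{theorem}

\begin{proof}
By Lemma \ref{known}(i) we may take $\mu=0$. Shifting time, we consider a solution $X$ starting from $(0,x)$. Extend $a$ to negative times by a constant in $\cA$, and put
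$$P:=\partial_t-1+a:D^2,\qquad P_0:=\partial_t-1+a_0:D^2.$$
By Plancherel's theorem, $P_0$ is an isomorphism from $W^{1,2}_2(\bR^{1+d})$ onto $L^2(\bR^{1+d})$, and $\|a_0:D^2u\|_2\le\|P_0u\|_2$. Hence
\begin{equation}\label{L2t}
\|\cM u\|_2\le\kappa\|P_0u\|_2,\qquad u\in W^{1,2}_2(\bR^{1+d}).
\end{equation}

\emph{Step 1: the occupation density is square integrable away from time zero.} Define finite measures on $\bR^{1+d}$ by
$$\nu_j(f):=\bE\int_0^\infty t^je^{-t}f(t,X_t)\dd t.$$
For $u\in C_c^\infty(\bR^{1+d})$, It\^o's formula for $t^de^{-t}u(t,X_t)$ gives $\nu_d(Pu)=-d\cdot\nu_{d-1}(u)$. Thus
\begin{equation}\label{nu}
|\nu_d(P_0u)|\le\nu_d(\cM u)+d\cdot\nu_{d-1}(|u|).
\end{equation}
Apply this to the translates of $u$ and average against a mollifier $\rho\ge0$. Since $P_0$ and $\cM$ commute with translations, \eqref{nu} remains true when each $\nu_j$ is replaced by $G_j:=\nu_j*\rho\in L^1\cap L^\infty$.

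H\"older's inequality gives $G_{d-1}\le G_d^{1-1/d}G_0^{1/d}$ pointwise. As $\|G_0\|_1=1$, it also gives
$$\int G_{d-1}|u|\le\|G_d\|_2^{1-1/d}\|u\|_p,\qquad\frac1p=\frac12-\frac1{2d}.$$
The kernel of $-P_0^{-1}$ is an exponentially damped heat kernel. It belongs to $L^s$ for $1\le s<1+2/d$, and in particular for $s=2d/(2d-1)$. So $\|u\|_p\le C\|P_0u\|_2$ by Young's inequality. Together with \eqref{L2t} and \eqref{nu}, this yields
$$\Big|\int G_dP_0u\Big|\le\big(\kappa\|G_d\|_2+C\|G_d\|_2^{1-1/d}\big)\|P_0u\|_2.$$
The functions $P_0u$ are dense in $L^2$, so $\|G_d\|_2\le(C/(1-\kappa))^d$ independently of $\rho$. Therefore $\nu_0$ has a density $G$ which is square integrable on $\{t>\delta\}$ for every $\delta>0$.

\emph{Step 2: identification of $\nu_0$.} Let $a^n$ be mollifications of $a$. They take values in $\cA$ and converge to $a$ almost everywhere. Fix $f\in C_c^\infty(\bR^{1+d})$. By \eqref{L2t} and the contraction principle, the equation
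$$(\partial_t-1+a^n:D^2)u^n=-f$$
has a solution in $W^{1,2}_2$ with $\|P_0u^n\|_2\le\|f\|_2/(1-\kappa)$. The same estimate for difference quotients shows that all derivatives of $u^n$ are in $L^2$. Thus $u^n$ is smooth, has bounded derivatives and vanishes at infinity. The maximum principle gives $|u^n|\le\|f\|_\infty$. By Lemma \ref{known}(v), the $u^n$ have a common modulus of continuity.

It\^o's formula on $[\delta,\infty)$ gives
$$e^{-\delta}\bE u^n(\delta,X_\delta)=\int_{\{t>\delta\}}Gf+\int_{\{t>\delta\}}G\,(a^n-a):D^2u^n.$$
The last term tends to zero, because $D^2u^n$ is bounded in $L^2$ and $G(a^n-a)\to0$ in $L^2(\{t>\delta\})$. As $\delta\to0$, the difference between the left side and $u^n(0,x)$ tends to zero uniformly in $n$. Hence $\nu_0(f)=\lim_nu^n(0,x)$, and this limit does not depend on the solution. By path continuity, $\nu_0$ determines the law of each $X_t$. Lemma \ref{known}(ii) completes the proof.
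\end{proof}

\begin{lemma}\label{maximal}
Let $N\ge3$, and let $E_1,\dots,E_N$ be symmetric matrices of operator norm at most $1$. Then
$$\Big\|\max_i|E_i:D^2u|\Big\|_2\le\sqrt{\min(d,2e\log N)}\,\|\Delta u\|_2,\qquad u\in C_c^\infty(\bR^d).$$
\end{lemma}

\begin{proof}
The bound $\sqrt d$ follows from $|E_i:D^2u|\le\sqrt d\,|D^2u|$ and $\|D^2u\|_2=\|\Delta u\|_2$.

For the other bound put $f:=\Delta u$ and $H_s:=e^{s\Delta/2}$. Let $B$ be a Brownian motion started at $x$, fix $S>0$, and define
$$M^i_t:=\int_0^tE_i\nabla H_{S-s}f(B_s)\cdot\dd B_s,\qquad t\le S.$$
Then $\dd\langle M^i\rangle_s\le|\nabla H_{S-s}f(B_s)|^2\dd s$ for every $i$.

Let $q:=2\log N>2$ and $F(z):=(\eta+\sum_i|z_i|^q)^{2/q}$ with $\eta>0$. The Hessian of $F$ is at most
$$2(q-1)\Big(\eta+\sum_i|z_i|^q\Big)^{2/q-1}\mathrm{diag}\big(|z_i|^{q-2}\big).$$
By H\"older's inequality, the trace of this matrix is at most $2(q-1)N^{2/q}\le2eq$. Apply It\^o's formula to $F(M_t)$, let $\eta\to0$ and integrate in $x$. We obtain
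\begin{equation}\label{mart}
\int\bE_x\max_i|M^i_S|^2\dd x\le eq\int_0^S\|\nabla H_sf\|_2^2\dd s\le eq\|f\|_2^2.
\end{equation}

For $\varphi_i\in C_c^\infty(\bR^d)$, It\^o's isometry and Plancherel's theorem give
$$\int\bE_x[M^i_S\varphi_i(B_S)]\dd x=\int_0^S\!\!\int E_i\nabla H_sf\cdot\nabla H_s\varphi_i\,\dd x\,\dd s\longrightarrow\int\varphi_i\,E_i:D^2u\,\dd x$$
as $S\to\infty$. Summing over $i$ and using \eqref{mart} and the Cauchy--Schwarz inequality, we get
$$\Big|\sum_i\int\varphi_i\,E_i:D^2u\,\dd x\Big|\le\sqrt{eq}\,\|f\|_2\Big\|\sum_i|\varphi_i|\Big\|_2.$$
The result follows by duality.
\end{proof}

\begin{theorem}\label{unique}
Let $a_1,\dots,a_N$ be continuous uniformly elliptic fields on $[0,\infty)\times\bR^d$. Suppose that either $N\le2$, or $N\ge3$ and at each point the $N$ matrices have contrast at most $K$, where
\begin{equation}\label{small}
\frac{K-1}{K+1}<\frac1{\sqrt{\min(d,2e\log N)}}.
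\end{equation}
Let $a$ be a Borel field with $a(t,x)$ in the convex hull of $a_1(t,x),\dots,a_N(t,x)$, and let $\mu$ be bounded and Borel. Then $(a,\mu)$ is well posed.
\end{theorem}

\begin{proof}
Suppose first that the $a_i$ are constant, and let $\cA$ be their convex hull. We verify \eqref{L2}.

If $N\le2$, we may assume $N=2$ and take $a_0=(a_1+a_2)/2$. Then $\cM u=\frac12|(a_1-a_2):D^2u|$ involves only one operator. Plancherel's theorem gives \eqref{L2} with
$$\kappa=\max_{|\xi|=1}\frac{|\xi\cdot(a_1-a_2)\xi|}{\xi\cdot(a_1+a_2)\xi}<1.$$

If $N\ge3$, take $a_0=(K+1)a_*/2$. After a linear change of variables, $a_0=I$ and each $a_i-I$ has operator norm at most $(K-1)/(K+1)$. The supremum defining $\cM u$ is attained at one of the $a_i$. So \eqref{L2} follows from Lemma \ref{maximal} and \eqref{small}.

In general, fix a point and let $\cA$ be a closed neighbourhood, of small radius $\eta$, of the convex hull of the $a_i$ at that point. Since $\|D^2u\|_2\le C\|a_0:D^2u\|_2$, this enlargement increases $\kappa$ by at most $C\eta$, so \eqref{L2} still holds. Near the chosen point, $a$ takes values in $\cA$. Theorem \ref{criterion} and Lemma \ref{known}(iii) finish the proof.
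\end{proof}

\section{Two probability distributions of $X_\ee$}\label{sec:two}

From now on our constructions use zero drifts and diagonal diffusion matrices. We identify a diagonal matrix with a vector $y\in\bR^d$, and write $\bar y:=\frac1d\sum_ky_k$ and $\one:=(1,\dots,1)$.

Fix a menu $\cV=\{v_1,\dots,v_N\}\subset(0,\infty)^d$ which spans $\bR^d$ and satisfies $\bar v_i=1$. The corresponding coefficients in \eqref{sde} are $\sigma_i=\mathrm{diag}(2v_i)^{1/2}$. The convex cone
$$\cC:=\Big\{\sum_it_iv_i:\ t_i>0\text{ for all }i\Big\}$$
is open, and we assume that $\one\in\cC$.

If $X$ starts at $0$ and $X_\ee$ has density $G$, then $y=Gv_\alpha$ solves the linear equation
\begin{equation}\label{FP}
\cD y:=\bar y-\sum_k\partial_k^2y_k=\delta_0.
\end{equation}
We shall find two solutions $y,\hat y$ of \eqref{FP} which, at almost every point, are multiples of the same $v_i$.

Let $\Lambda$ be the set of $(y,\hat y)\in\bR^{2d}$ such that $y_k=\hat y_k=0$ for some $k$. For $U\subset\bR^{2d}$, put $U^{(0)}:=U$. Let $U^{(m)}$ be the union of the segments whose endpoints lie in $U^{(m-1)}$ and differ by an element of $\Lambda$. The \emph{lamination hull} of $U$ is the increasing union $U^{\lc}:=\bigcup_mU^{(m)}$. Clearly $(U^{\lc})^{\lc}=U^{\lc}$. If $U$ is open, or is a cone, then so is each $U^{(m)}$.

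A smooth compactly supported function $w:\bR^d\to\bR^d\times\bR^d$ is called \emph{admissible} if $\cD$ annihilates both of its components.

\begin{lemma}\label{osc}
Let $U\subset\bR^{2d}$ be open, let $O\subset\bR^d$ be bounded and open, and let $z:O\to U^{\lc}$ be continuous. For every $\eta>0$ there is an admissible $w$, supported in $O$, such that $\|w\|_*\le\eta$, $z+w\in U^{\lc}$ on $O$, and $z+w\in U$ outside a subset of $O$ of measure at most $\eta$.
\end{lemma}

\begin{proof}
The open sets $\{z\in U^{(m)}\}$ increase to $O$. So we may assume that $z$ takes values in one $U^{(m)}$, and argue by induction on $m$. The case $m=0$ is trivial.

For $x_0\in O$, write $z(x_0)=\lambda\zeta+(1-\lambda)\zeta'$, where $0<\lambda<1$, $\zeta,\zeta'\in U^{(m-1)}$, and $\zeta-\zeta'=(c,\hat c)$ with $c_k=\hat c_k=0$. Choose $\beta>0$ such that the balls of radius $2\beta$ about $\zeta$ and $\zeta'$ lie in $U^{(m-1)}$. Then the $2\beta$-neighbourhood of $[\zeta,\zeta']$ lies in $U^{(m)}$. On all small balls about $x_0$ we have $|z-z(x_0)|<\beta$. By Vitali's theorem, finitely many disjoint balls of this kind cover $O$ up to an arbitrarily small measure. We work in one of them.

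Let $\chi$ be a smooth cutoff in this ball, with values in $[0,1]$ and equal to $1$ outside a set of small measure. Let $\psi$ be smooth and periodic, with mean zero and values in $[-\lambda,1-\lambda]$. We choose it equal to one of these endpoints outside a small fraction of a period. Take a periodic $\Psi$ with $\Psi''=\psi$, and set
$$\varphi(x):=\ell^{-2}\chi(x)\Psi(\ell x_k),\qquad D_j:=\partial_j^2-1/d.$$
Define the first component of $w$ by
$$w_j:=c_jD_k\varphi\quad(j\ne k),\qquad w_k:=-\sum_{j\ne k}c_jD_j\varphi,$$
and the second in the same way with $\hat c$. Since $\cD y=-\sum_jD_jy_j$ and the $D_j$ commute, $w$ is admissible.

As $\ell\to\infty$, we have $w=\chi\psi(\ell x_k)(\zeta-\zeta')+O(1/\ell)$ uniformly. An integration by parts gives $\|w\|_*\to0$. For large $\ell$, the function $z+w$ takes values in $U^{(m)}$, and in $U^{(m-1)}$ outside a set of small measure. We add the perturbations from all the balls, and apply the induction hypothesis on the open set where $z+w\in U^{(m-1)}$.
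\end{proof}

We call $z=(y,\hat y)\in(0,\infty)^{2d}$ a \emph{state}. Its \emph{ratios} and its \emph{gap} are
$$r_k(z):=\hat y_k/y_k,\qquad g(z):=\frac{\max_kr_k(z)}{\min_kr_k(z)}-1.$$
A state is \emph{settled} if $y\in\cC$ and $g(z)=0$. It is \emph{central} if $y$ is a multiple of $\one$. Let $W(h)$ be the cone of all states that are either settled, or central with gap at most $h$.

We say that $\cV$ is \emph{contracting}, with constants $h_0\in(0,1]$ and $\theta\in(0,1)$, if
\begin{equation}\label{contract}
W(h)\subset W(\theta h)^{\lc},\qquad0<h\le h_0.
\end{equation}
The next lemma lists the three operations on states that we need.

\begin{lemma}\label{moves}
Let $U$ be a cone of states.
\begin{itemize}
\item[(a)] If $z,z'\in U^{\lc}$ and $r_k(z)=r_k(z')$ for some $k$, then $z+z'\in U^{\lc}$.
\item[(b)] Let $z=(y,\hat y)$ be a state, and let $f\in\cC$ be such that $y-f$ has positive entries. Fix $k$ and put
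$$z':=z-(f,r_k(z)f),\qquad L:=\max_{j\ne k}\frac{y_j}{y_j-f_j}.$$
If $r_k(z)$ is the smallest ratio, then $z'$ is a state and $g(z')\le Lg(z)$. If instead $g(z)\le1$ and $L<2$, then $z'$ is a state and $g(z')\le Lg(z)/(2-L)$. In both cases, $z'\in W(h)^{\lc}$ implies $z\in W(h)^{\lc}$.
\item[(c)] Let $R>0$ and $0<s<1$. For $\omega\in\{-1,1\}^d$, let $y_k(\omega)>0$ be independent of $\omega_k$, and define $z(\omega)=(y(\omega),\hat y(\omega))$ by
\begin{equation}\label{block}
\hat y_k(\omega):=R\,y_k(\omega)\prod_{j\ne k}(1+s\omega_j).
\end{equation}
Then $g(z(\omega))\le2s/(1-s)$. If every $z(\omega)$ lies in $U^{\lc}$, then so does their average.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The states $z/y_k$ and $z'/y'_k$ differ by an element of $\Lambda$. The sum $z+z'$ is a positive multiple of a convex combination of them.

(b) The new ratios are
$$r'_j=r_k+\frac{y_j}{y_j-f_j}(r_j-r_k).$$
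Hence $\max r'-\min r'\le L(\max r-\min r)$. In the first case $\min r'=\min r$. In the second case,
$$\min r'\ge\min r-(L-1)(\max r-\min r)\ge(2-L)\min r.$$
The last assertion follows from (a), since $(f,r_kf)$ is settled and $r'_k=r_k$.

(c) The $k$th ratio is $(1+s\omega_k)^{-1}$ times a number independent of $k$, which gives the bound on the gap. Now average over $\omega_1,\dots,\omega_d$ in turn. The two states averaged at the $k$th step have the same $y_k$ and the same $\hat y_k$. So they differ by an element of $\Lambda$.
\end{proof}

For $y\in\cC$, let $\gamma(y):=\sup\{c>0:y-c|y|_\infty\one\in\cC\}$. This function is continuous, homogeneous of degree zero, and takes values in $(0,1]$. For a contracting menu, define decreasing open cones of states by
$$U_n:=\Big\{z=(y,\hat y):\ y\in\cC,\quad\mathrm{dist}(y/\bar y,\cV)<\frac1n,\quad g(z)<\frac{h_0\gamma(y)}{2n}\Big\},\qquad n\ge1.$$

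\begin{lemma}\label{hull}
If $\cV$ is contracting, then $U_n^{\lc}=W(h_0)^{\lc}$ for every $n$.
\end{lemma}

\begin{proof}
Let $z\in U_n$. Apply Lemma \ref{moves}(b) with $f=y-\frac12\gamma(y)|y|_\infty\one$ and the index of the smallest ratio. Then $L\le2/\gamma(y)$, so $z'$ is central with gap less than $h_0$. Thus $U_n\subset W(h_0)^{\lc}$.

Conversely, any $y=\sum_it_iv_i\in\cC$ is the sum of the vectors
$$y^i:=(1-\eta)t_iv_i+\eta y/N\in\cC.$$
Fix $\eta>0$ so small that $y^i/\bar y^i$ is within $1/n$ of $v_i$ for each $i$. Every state $z$ with first component $y$ is a sum of states with first components $y^i$ and the same ratios as $z$. By Lemma \ref{moves}(a), we have $z\in U_n^{\lc}$ whenever $g(z)<h_0\min_i\gamma(y^i)/(2n)$.

This applies to all settled states. Taking $y=\one$, it also applies to all central states with a sufficiently small gap. Hence, by \eqref{contract},
$$W(h_0)\subset W(\theta^jh_0)^{\lc}\subset U_n^{\lc}$$
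for large $j$.
\end{proof}

For $b\in(0,\infty)^d$, let $\Gamma_b$ be the density of $\mathrm{diag}(2b)^{1/2}B_\ee$, where $B_0=0$.

\begin{theorem}\label{two}
Let $\cV$ be contracting. Let $b\in(0,\infty)^d$ satisfy $\bar b=1$ and $\max_kb_k\le(1+h_0)\min_kb_k$, and let $\eta>0$. Then there are a rule $\alpha$ and two weak solutions $X,\hat X$ of \eqref{sde}, both starting at $0$, such that $X_\ee$ and $\hat X_\ee$ have densities $G$ and $\hat G$ with
$$\|G-\Gamma_\one\|_*\le\eta,\qquad\|\hat G-\Gamma_b\|_*\le\eta.$$
In particular, taking $b\ne\one$ and $\eta$ small, uniqueness in law fails for some rule.
\end{theorem}

\begin{proof}
\emph{Step 1: iteration.} The function $z^0:=(\Gamma_\one\one,\Gamma_bb)$ is smooth away from $0$ and takes values in $W(h_0)$. Both of its components solve \eqref{FP}.

Given $z^{n-1}$, apply Lemmas \ref{osc} and \ref{hull} on $O_n:=\{1/(n+1)<|x|<n+1\}$. We obtain
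$$z^n=(y^n,\hat y^n)=z^{n-1}+w^n$$
with values in $W(h_0)^{\lc}$, such that $z^n\in U_n$ on $O_n$ outside a set of measure $2^{-n}$. We then choose a mollifier $\rho_n$, supported in $\{|x|<1/n\}$, with $\|z^n*\rho_n-z^n\|_1\le2^{-n}$. At each step we take $\|w^n\|_*$ so small that
\begin{equation}\label{choice}
\|w^n\|_*\le2^{-n}\eta,\qquad\|w^n*\rho_j\|_1\le2^{-n}\quad(j<n).
\end{equation}

\emph{Step 2: approximating diffusions.} Put $G^n:=\bar y^n$ and $a^n:=y^n/G^n$. The field $a^n$ is smooth, and is constant outside a compact subset of $\bR^d\setminus\{0\}$.

There is a constant $A$ such that $y_j\le Ay_k$ and $\hat y_j\le A\hat y_k$ on $U_1$, for all $j,k$. These inequalities persist on the convex hull of $U_1$, which contains $W(h_0)^{\lc}$. So the $a^n$ have common ellipticity bounds.

Let $X^n$ be the diffusion with generator $a^n:D^2$, started at $0$. For $f\in C_c^\infty$, let $u$ be the solution of $u-a^n:D^2u=f$ which is bounded together with its derivatives. Testing \eqref{FP} for $y^n\in L^1$ against $u$ gives $\int G^nf=u(0)=\bE f(X^n_\ee)$. Thus $G^n$ is the density of $X^n_\ee$.

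The same statements hold for $\hat y^n$. By Lemma \ref{known}(iv), $z^n$ is bounded in $L^1\cap L^{d/(d-1)}$. By \eqref{choice}, it converges in distributions to a function $z=(y,\hat y)\in L^1$.

\emph{Step 3: the rule.} By \eqref{choice} and Fatou's lemma, $\|(z-z^n)*\rho_n\|_1\le2^{-n}$. Hence
$$\|z-z^n\|_1\le\|z-z*\rho_n\|_1+2^{1-n}\longrightarrow0.$$
Let $G$ and $\hat G$ be the means of the entries of $y$ and $\hat y$. They are probability densities, and \eqref{choice} gives the required bounds in $\|\cdot\|_*$.

Pass to a subsequence that converges almost everywhere. By the Borel--Cantelli lemma, for almost every $x$ we have $z^n(x)\in U_n$ for all large $n$. After division by their means, both components of $z^n(x)$ are then within $O(1/n)$ of the same element of $\cV$. Since $\cV$ is finite, there is an $i$ such that
$$z(x)=\big(G(x)v_i,\hat G(x)v_i\big).$$
Let $\alpha(x)$ be the least such $i$, and put $\alpha=1$ on the exceptional Borel null set.

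\emph{Step 4: the two solutions.} The coefficients $a^n$ are uniformly bounded, so the laws of $X^n$ are tight. Let $X$ be a limit point. Then $X_\ee$ has density $G$.

Let $\varphi\in C_c^\infty$ and $s<t$, and let $F$ be a bounded continuous function of the path up to time $s$. We have
$$\bE\Big[F(X^n)\Big(\varphi(X^n_t)-\varphi(X^n_s)-\int_s^t(a^n:D^2\varphi)(X^n_\tau)\dd\tau\Big)\Big]=0.$$
Replace $a^n$ by a bounded continuous field $\tilde a$. The error is at most
$$Ce^t\int|y^n-G^n\tilde a|\,\dd x\longrightarrow Ce^t\int|v_\alpha-\tilde a|G\,\dd x.$$
We can now pass to the limit, and then replace $\tilde a$ by $v_\alpha$ at the same cost. The cost can be made arbitrarily small, since bounded continuous fields are dense in $L^1(G\,\dd x)$. So $X$ solves the martingale problem for $v_\alpha:D^2$. The same argument for $\hat y^n$ gives $\hat X$, with the same rule $\alpha$.
\end{proof}

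\section{Examples}

We give two contracting menus. The first has contrast $1+O(d^{-1/2})$. The second is a form of Nadirashvili's theorem with three diffusion matrices, which we need when $\min(d,\log N)$ is bounded. In both cases it suffices, by homogeneity, to check \eqref{contract} for a state $z=(\one,r)$ with gap at most $h$.

\medskip
{\it Example} 5.1. Let $d$ be even, and let $0<\varepsilon<1$ satisfy $\varepsilon\sqrt{d-1}\ge30$. Consider
$$\cV:=\Big\{\one+\varepsilon\omega:\ \omega\in\{-1,1\}^d,\ \sum_k\omega_k=0\Big\}.$$
This menu spans $\bR^d$, has at most $2^d$ elements, and has contrast at most $(1+\varepsilon)/(1-\varepsilon)$. We show that it is contracting with $h_0=\varepsilon/6$ and $\theta=28/29$.

A vertex of $\{\omega\in[-1,1]^d:\sum_k\omega_k=0\}$ has at most one entry different from $\pm1$. By parity it has none. Therefore
$$\cC=\{y:\ |y_k-\bar y|<\varepsilon\bar y\text{ for all }k\}.$$

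Write $m:=d-1=2l+1$. Let $\Phi(s)$ be the expected sign of a sum of $m$ independent $\pm1$ variables with mean $s$. Then $\Phi(0)=0$, and $\Phi'(s)$ is $m$ times the probability that $m-1$ of the variables sum to zero. Since $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$, we have
$$\Phi'(s)=m\binom{2l}l\Big(\frac{1-s^2}4\Big)^l\ge\sqrt{\frac m2}\Big(1-\frac{ms^2}2\Big).$$
Integration gives
\begin{equation}\label{maj}
\Phi(s)\ge\tfrac12s\sqrt m,\qquad0\le s\le1/\sqrt m.
\end{equation}

Let $h\le\varepsilon/6$ and put $s:=6h/(\varepsilon\sqrt m)$. Then $s\le1/\sqrt m\le1/30$ and $s\le h/5$. By \eqref{maj}, $\Phi(s)\ge3h/\varepsilon$.

Let $R:=(\max r+\min r)/2$, so that $|r_k/R-1|\le h/2$. We can therefore write
$$r_k=R\big(1+\eta_k\Phi(s)\big),\qquad|\eta_k|\le\varepsilon/6.$$
Define
$$y_k(\omega):=1+\eta_k\,\mathrm{sgn}\Big(\sum_{j\ne k}\omega_j\Big),$$
and define $\hat y_k(\omega)$ by \eqref{block}. The product in \eqref{block} is the density of $m$ independent signs with mean $s$, relative to the uniform law. Hence the averages of $y_k(\omega)$ and $\hat y_k(\omega)$ are $1$ and $r_k$. So $z$ is the average of the states $z(\omega)$.

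For each $\omega$, the vector $f:=y(\omega)-\frac12\one$ satisfies $|f_k-\bar f|\le\varepsilon/3$ and $\bar f>1/3$. Thus $f\in\cC$. Apply Lemma \ref{moves}(b) with the index of the smallest ratio. Here $L\le7/3$, and the remaining state is central with gap at most
$$\frac73\cdot\frac{2s}{1-s}\le\frac{140}{29}s\le\frac{28}{29}h.$$
So every $z(\omega)$ lies in $W(\theta h)^{\lc}$. By Lemma \ref{moves}(c), so does $z$.

\medskip
{\it Example} 5.2. Let $d=3$ and $0<\delta<1/4$. Let $v_k(\delta)$ have $k$th entry $3-2\delta$ and both other entries equal to $\delta$. Take $\cV=\{v_1(\delta),v_2(\delta),v_3(\delta)\}$. These vectors span $\bR^3$ and have average $\one$. We show that, for sufficiently small $\delta$, the menu is contracting with $h_0=1/2$ and $\theta=9/10$.

Let $h\le1/2$ and $s:=h/3$. Let $\sqrt R$ be the midpoint of $\min_k\sqrt{r_k}$ and $\max_k\sqrt{r_k}$. Then $|\sqrt{r_k/R}-1|\le h/4$, so
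$$r_k=R(1+\eta_ks)^2,\qquad|\eta_k|\le3/4.$$
Define $y_k(\omega):=\prod_{j\ne k}(1+\eta_k\omega_j)$, and define $\hat y_k(\omega)$ by \eqref{block}. Again $z$ is the average of the $z(\omega)$. Their gaps are at most $2h/(3-h)\le4h/5$.

The entries of $y(\omega)$ lie in $[1/16,49/16]$. By comparison with $\delta=0$, for all $\delta$ below an absolute constant we can write
$$y(\omega)=\frac1{32}\one+\sum_{k=1}^3t_kv_k(2\delta),\qquad0<t_k<2.$$
Each $v_k(2\delta)$ lies in $\cC$, being a positive combination of $v_k(\delta)$ and $\one$.

Apply Lemma \ref{moves}(b) with $f=t_kv_k(2\delta)$ and index $k$, for $k=1,2,3$ in turn. At the $k$th step, the entries with $j\ne k$ decrease by at most $4\delta$ and remain at least $1/32$. So $L\le1+128\delta$. Fix $\delta$ so small that also
$$\Big(\frac{1+128\delta}{1-128\delta}\Big)^3\le\frac98.$$
Then the gaps stay at most $9h/10$, and the last state is central. Lemma \ref{moves}(c) gives $z\in W(\theta h)^{\lc}$.

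\section{The control problem}

Fix a horizon $T>0$ and a Borel target $S\subset\bR^d$. The multidimensional form of McNamara's problem is to choose a rule that maximizes the survival probability $\bP(X_T\in S)$. Whenever the contrast is less than $K_c(N,d)$, this probability is determined by the rule and the starting point. We now prove the result announced in the introduction.

\begin{theorem}\label{critical}
We have $K_c(N,d)=\infty$ if and only if $N\le2$ or $d\le2$. There is an absolute constant $C$ such that, for all $N\ge3$ and $d\ge3$,
$$\frac{\sqrt{2/e}}{\sqrt{\min(d,\log N)}}\le K_c(N,d)-1\le\frac C{\sqrt{\min(d,\log N)}}.$$
\end{theorem}

\begin{proof}
The case $d\le2$ is known \cite{Krylov69,SV}, and the case $N\le2$ is part of Theorem \ref{unique}.

Let $N,d\ge3$ and $M:=\min(d,\log N)$. If $K-1<\sqrt{2/(eM)}$, then $(K-1)/(K+1)<1/\sqrt{2eM}$, and \eqref{small} holds. This proves the lower bound.

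For the upper bound, note that a counterexample extends to higher dimensions by adding independent Brownian coordinates. This changes neither the number of dynamics nor the contrast. By Theorem \ref{two} and Example 5.2, $K_c(N,d)$ is therefore bounded by an absolute constant. This settles the case $M<4000$.

If $M\ge4000$, let $n$ be the largest even integer not exceeding $M$. Then $n\le d$ and $2^n\le N$. Apply Theorem \ref{two} to Example 5.1 in dimension $n$, with $\varepsilon=30/\sqrt{n-1}\le1/2$. We obtain
\[K_c(N,d)-1\le\frac{2\varepsilon}{1-\varepsilon}\le\frac{120}{\sqrt{M-3}}\le\frac{121}{\sqrt M}.\qedhere\]
\end{proof}

When $\varepsilon\sqrt d$ is large, the rule can leave the survival probability almost completely undetermined.

\begin{theorem}\label{survival}
Take the menu of Example 5.1, with $d$ even, $0<\varepsilon<1$ and $\varepsilon\sqrt{d-1}\ge30$. Write $x=(x',x'')\in\bR^{d/2}\times\bR^{d/2}$, and let
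$$S:=\big\{x:\ |x'|^2\ge(1+\varepsilon/14)|x''|^2\big\}.$$
For every $T>0$ there are a rule and two weak solutions $X,\hat X$ of \eqref{sde}, both starting at $0$, such that
$$\bP(\hat X_T\in S)-\bP(X_T\in S)\ge1-\frac{4000}{\varepsilon^2d}.$$
\end{theorem}

\begin{proof}
Put $\beta:=\varepsilon/14$. Let $b$ have its first $d/2$ entries equal to $1+\beta$ and the others equal to $1-\beta$. Since $2\beta/(1-\beta)\le\varepsilon/6$, Theorem \ref{two} applies to $b$.

Let $Z',Z''$ be independent chi-square variables with $d/2$ degrees of freedom. As $S$ is a cone, Chebyshev's inequality gives
$$\int_S\Gamma_\one=\bP\big(Z'\ge(1+\beta)Z''\big)\le\frac{10}{\beta^2d},\qquad\int_{S^c}\Gamma_b=\bP\big(Z'<(1-\beta)Z''\big)\le\frac8{\beta^2d}.$$
The two bounds add up to $3528/(\varepsilon^2d)$. The boundary of $S$ is a null set. So, for small $\eta$, the solutions in Theorem \ref{two} satisfy
$$\int_0^\infty e^{-t}\big[\bP(\hat X_t\in S)-\bP(X_t\in S)\big]\dd t>1-\frac{4000}{\varepsilon^2d}.$$
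The bracket must exceed the right side at some time $t_0>0$.

Put $c:=\sqrt{t_0/T}$. The processes $c^{-1}X_{c^2t}$ and $c^{-1}\hat X_{c^2t}$ solve \eqref{sde} with the rule $\alpha(c\,\cdot)$. Since $S$ is a cone, they have the required property.
\end{proof}

\begin{remark}
For driftless dynamics, Theorem \ref{criterion} gives uniqueness whenever all diffusion matrices lie within a Hilbert--Schmidt distance $\kappa<1$ of the identity. This is a condition of Cordes type. For even $d\ge902$, Example 5.1 with $\varepsilon=30/\sqrt{d-1}$ shows that the bound $1$ cannot be replaced by $31$. In operator norm, no distance from the identity is small enough in all dimensions. For menus of at most $N$ dynamics, however, Theorem \ref{unique} provides such a distance, and by Theorem \ref{critical} its order $(\log N)^{-1/2}$ cannot be improved.
\end{remark}

\end{document}
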